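\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}[1]{\mathbb{E}\bigl[#1\bigr]}
\newcommand{\greedy}[1]{\textsc{Greedy}[#1]}
\DeclareMathOperator{\gap}{gap}

\title{A Short Analysis of Leaky Bins\\{\Large Choosing the Centre of the Potential}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servers that work off a stream of parallel requests can be modelled as $n$ leaky bins, initially empty.
In every round each non-empty bin loses a ball, and then a batch of $\mathrm{Bin}(n,\lambda)$ balls arrives.
Every new ball goes to the lighter of two random bins, unaware of the rest of its batch.
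Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel, and Wastell proved for $1/4\le\lambda<1$ that this process is positive recurrent and that its maximum load in any fixed round is $O(\log\frac{n}{1-\lambda})$ with high probability.

We give a short, self-contained proof, valid for all $0\le\lambda<1$, that consists of two one-round inequalities.
The main idea is to centre the usual hyperbolic cosine potential at the point that minimizes it, instead of at the average load.
Deletions then cannot increase the potential, and the gain from the second choice follows from a single averaging step, without sorting the bins or distinguishing cases.
For completeness, we also derive positive recurrence and the upper bound $O(\frac{\log n}{1-\lambda})$ for the process with one choice per ball.
\end{abstract}

\section{Introduction}\label{sec:intro}
When many clients share a set of identical servers and nobody coordinates them, random choices are a cheap way to spread the work.
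A client can send its request to one random server (\emph{1-choice}), or it can look at two and take the less busy one (\emph{2-choice}).
Berenbrink et al.~\cite{BFKMNW} compared these rules in a balls-into-bins process that runs forever.
Requests (balls) arrive in parallel batches of expected size $\lambda n$, and each of the $n$ servers (bins) completes one request per round if it has any.
The arrival rate $\lambda<1$ may depend on $n$ and may be arbitrarily close to $1$.

Their main theorem says that the 2-choice process is \emph{self-stabilizing}.
It is positive recurrent and, started empty, has maximum load $O(\log\frac n{1-\lambda})$ in any given round with high probability (w.h.p., meaning with probability $1-n^{-\Omega(1)}$).
The purpose of this paper is to give a simpler proof.
We obtain positive recurrence of both processes for every $\lambda\in[0,1)$, together with the following bounds for an initially empty system.
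\begin{description}
\item[1-choice Process:]
In any fixed round, the maximum load is w.h.p.\ $O(\frac{\log n}{1-\lambda})$.
This implies the upper bound $O(\frac1{1-\lambda}\log\frac n{1-\lambda})$ of~\cite[Theorem~2.2]{BFKMNW}.
The argument is a classical one from queuing theory.
We neither use nor reprove the lower bound for this process from~\cite{BFKMNW}.
\item[2-choice Process:]
In any fixed round, w.h.p.\ all loads are within $O(\log n)$ of each other and the maximum load is $O(\log\frac n{1-\lambda})$.
Thus we recover Theorems~3.1 and~3.2 and Lemma~3.3 of~\cite{BFKMNW}, without their assumption $\lambda\ge1/4$.\footnote{Numbering and comparisons refer to the arXiv version of~\cite{BFKMNW} from March 2016.}
\end{description}
Apart from elementary inequalities, the proofs use only one textbook fact about Markov chains.

\subsection{Related Work}\label{sec:related}
The power of two choices was established by Azar et al.~\cite{ABKU} and extended to arbitrarily many balls in~\cite{BCSV} and to batches in~\cite{BCEFN}.
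We concentrate on the proof techniques closest to ours.

\paragraph{Exponential Potentials.}
Peres, Talwar, and Wieder~\cite{PTW} analyse sequential allocation with the potential $\sum_i\cosh(\alpha(x_i-\varnothing))$, where $x_i$ is the load of bin $i$ and $\varnothing$ is the average load.
The difficulty with this potential is that the drift of a bin is determined by its rank, while the direction in which it ought to move is determined by its side of the average.
If the average is far from the median, these disagree for many bins, and the losses on one side must be charged to gains on the other.

Los and Sauerwald~\cite{LS22,LS23} turn this analysis into a general drift theorem that also covers batches.
It is the most streamlined earlier route to a logarithmic load difference that we know of.
It keeps the average as the centre, and the difficulty just described is handled in the proof of a key lemma on sorted load vectors~\cite[Lemma~3.3]{LS23}.
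The same potential is used for a process with random deletions in~\cite{BFKN}.

\paragraph{Leaky Bins.}
The analysis of the 2-choice process in~\cite{BFKMNW} has three parts.
First, it adapts~\cite{PTW} to deletions and random batch sizes, with five lemmas on the upper and lower halves of the potential and a case analysis that combines them.
Second, it bounds the total load by going back to the last round with an empty bin, using union bounds over the entire past.
Third, it proves stability with a further potential and a Foster-type criterion.

We keep the plan of bounding load differences first and the total load second.
We also take from~\cite{BFKMNW} the observation that the total load can grow only when some bin is empty.
Lemma~\ref{lem:phi} replaces the first part, and the role of the key lemma of~\cite{LS23} is played by the single display~\eqref{eq:gain}.
Lemma~\ref{lem:psi}, an exponential drift inequality in the style of Hajek~\cite{Hajek}, replaces the second part.
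The third part is no longer needed.

\paragraph{Online Discrepancy.}
Expanding a $\cosh$ potential into a linear $\sinh$ term and an error term, and comparing the two by $\lvert\sinh\rvert\ge\cosh-1$, is standard in online vector balancing~\cite{BS,BJMSS}.
Closest to our calculation is the analysis of greedy edge orientation by Gupta et al.~\cite{GKKS}.
They also fix one of two samples and compare $\sinh$ values, but they work with a fixed centre and need a separate argument for samples of similar value.
What we add is the minimization over the centre.
The logarithm of the resulting potential is, up to scaling, the familiar log-sum-exp approximation of $\max-\min$.
We are not aware of an earlier use of this centring for allocation processes.

\subsection{Model \& Preliminaries}\label{sec:model}
We use the model of~\cite{BFKMNW}, with $n\ge2$ initially empty bins and an arrival rate $\lambda=\lambda(n)\in[0,1]$.
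A round has two phases.
First, one ball is removed from each non-empty bin.
Then each of $n$ generators independently creates a ball with probability $\lambda$, and the new balls are placed independently and simultaneously.
Under \greedy{$d$}, a ball samples $d$ bins uniformly with replacement and joins one whose load after the first phase is smallest.
The cases $d=1$ and $d=2$ are the 1-choice and the 2-choice process.

Ties are broken by any fixed rule, which may use the loads at the start of the round and the ball's private randomness.
This includes uniform tie-breaking.
It also includes the rule behind the calculations in~\cite{BFKMNW}, under which a ball joins the $i$-th fullest bin with probability $(2i-1)/n^2$.

\paragraph{Notation.}
Let $X_i(t)$ be the load of bin $i$ after round $t$, and let $\bm X(t)=(X_1(t),\dots,X_n(t))$.
Bins keep their labels and are never sorted.
For a configuration $\bm x\in\N^n$, put $\varnothing(\bm x)\coloneqq\frac1n\sum_ix_i$ and $\gap(\bm x)\coloneqq\max_ix_i-\min_ix_i$.
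With $z^+\coloneqq\max(z,0)$, one round is described by
\[
X_i(t+1)=(X_i(t)-1)^++A_i,
\]
where $A_i$ counts the new balls in bin $i$.
Given $\bm X(t)$, let $p_i$ be the probability that a new ball joins bin $i$.
Then $A_i$ has distribution $\mathrm{Bin}(n,\lambda p_i)$ and mean $r_i\coloneqq\lambda np_i$.
We will use that $e^z\le1+z+z^2$ for $|z|\le1$.
In particular, for $|\theta|\le1$,
\begin{equation}\label{eq:mgf}
\Ex{e^{\theta A_i}\mid\bm X(t)}=\bigl(1+\lambda p_i(e^\theta-1)\bigr)^n\le e^{r_i(e^\theta-1)}\le e^{r_i(\theta+\theta^2)}.
\end{equation}

\paragraph{Markov Chain Preliminaries.}
Let $\lambda<1$.
The state space of the Markov chain $\bm X$ is the set of configurations reachable from the empty one.\footnote{For $0<\lambda<1$ this is all of $\N^n$, because every placement of at most $n$ balls has positive probability. To reach $\bm x$, first pile up many balls in bin~1. While bin~1 drains, give every other bin $i$ one ball per round, and use the spare ball to raise it to $x_i+1$. When bin~1 is down to $x_1+1$, finish with a round without arrivals.}
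From any state, sufficiently many rounds without arrivals lead to the empty state, which has a self-loop.
Hence the chain is irreducible and aperiodic.
If such a chain is not positive recurrent, then $\Pr(\bm X(t)=\bm x)\to0$ for every state $\bm x$~\cite[Section~1.8]{Norris}.
Only finitely many states have maximum load below a given number, so we get the following.

\begin{observation}\label{obs:tight}
Let $\lambda<1$. If there is a number $B$ such that $\Pr(\max_iX_i(t)<B)\ge1/2$ for all $t$, then $\bm X$ is positive recurrent.
\end{observation}

\section{The 1-Choice Process}\label{sec:one}
With one choice, each bin on its own is a single-server queue, and Kingman's inductive tail bound~\cite{Kingman} applies.
We spell it out for completeness.
Section~\ref{sec:two} does not depend on this section.

\begin{theorem}[Stability]\label{thm:one:stability}
For every $\lambda\in[0,1)$, the 1-choice process is positive recurrent.
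\end{theorem}

\begin{theorem}[Maximum Load]\label{thm:one:max}
For every $\lambda\in[0,1)$, round $t$, and $a>0$, the initially empty 1-choice process satisfies
\[
\Pr\Bigl(\max_iX_i(t)\ge1+\frac{(a+1)\ln n}{1-\lambda}\Bigr)\le n^{-a}.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:one:stability} and~\ref{thm:one:max}]
Fix a bin $i$ and let $Y(t)\coloneqq(X_i(t)-1)^+$.
Then $Y(t+1)=(Y(t)+A_i-1)^+$, where $A_i$ is independent of $Y(t)$ and has mean $\lambda$.
For $\theta\coloneqq1-\lambda$ we have $\lambda(\theta+\theta^2)=\theta-\theta^3$, so~\eqref{eq:mgf} gives $\Ex{e^{\theta(A_i-1)}}\le1$.

We claim that $\Pr(Y(t)\ge b)\le e^{-\theta b}$ for all real $b$.
This is clear if $t=0$ or $b\le0$.
For $b>0$, conditioning on $A_i$ and using the claim for $t$ gives
\[
\Pr(Y(t+1)\ge b)=\Pr(Y(t)\ge b+1-A_i)\le\Ex{e^{-\theta(b+1-A_i)}}\le e^{-\theta b}.
\]
Since $X_i(t)\le Y(t)+1$, Theorem~\ref{thm:one:max} follows from $b=(a+1)\ln(n)/\theta$ and a union bound over the bins.
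The case $a=1$ and Observation~\ref{obs:tight} give Theorem~\ref{thm:one:stability}.
\end{proof}

\section{The 2-Choice Process}\label{sec:two}
We turn to the main result.

\begin{theorem}[Stability]\label{thm:two:stability}
For every $\lambda\in[0,1)$, the 2-choice process is positive recurrent.
\end{theorem}

\begin{theorem}[Maximum Load]\label{thm:two:max}
For every $\lambda\in[0,1)$, round $t$, and $a>0$, the initially empty 2-choice process satisfies
\[
\Pr\Bigl(\max_iX_i(t)\ge128\ln\frac{32\,n^{a+1}}{\sqrt{1-\lambda}}\Bigr)\le n^{-a}.
\]
In particular, the maximum load in round $t$ is w.h.p.\ $O(\log\frac n{1-\lambda})$.
\end{theorem}

On the way we bound the load differences. This bound does not depend on $\lambda$.

\begin{lemma}[Smoothness]\label{lem:smooth}
For every $\lambda\in[0,1]$, round $t$, and $a>0$, the initially empty 2-choice process satisfies
$\Pr\bigl(\gap(\bm X(t))\ge64\ln(2n^{a+1})\bigr)\le n^{-a}$.
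\end{lemma}

\paragraph{Analysis Overview.}
Fix $\alpha\coloneqq1/32$; we make no attempt to optimize constants.
We use one potential for the load differences and one for the average load:
\[
\Phi(\bm x)\coloneqq\min_{c\in\R}\sum_{i=1}^n\cosh\bigl(\alpha(x_i-c)\bigr)
\qquad\text{and}\qquad
\Psi(\bm x)\coloneqq e^{\varnothing(\bm x)/64}.
\]
Section~\ref{sec:smooth} shows that $\Phi$ contracts in expectation, up to an additive term.
Section~\ref{sec:max} shows the same for $\Psi$, with $2\Phi$ as the additive term.

The minimum in the definition of $\Phi$ helps twice.
To bound $\Phi$ from above after a step, we may use any centre we like.
And at the optimal centre, the $\sinh$ terms sum to zero.

\begin{observation}\label{obs:centre}
The minimum defining $\Phi(\bm x)$ is attained at a point $c$, the \emph{centre} of $\bm x$, which satisfies $\sum_i\sinh(\alpha(x_i-c))=0$.
Moreover, $\Phi(\bm x)\ge e^{\gap(\bm x)/64}$.
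\end{observation}
\begin{proof}
Let $P\coloneqq\sum_ie^{\alpha x_i}$ and $Q\coloneqq\sum_ie^{-\alpha x_i}$.
The sum to be minimized is $\frac12(Pe^{-\alpha c}+Qe^{\alpha c})$.
By the AM--GM inequality its minimum is $\sqrt{PQ}$, attained when $Pe^{-\alpha c}=Qe^{\alpha c}$.
This equation is the first claim.
The second follows from $PQ\ge e^{\alpha\gap(\bm x)}$.
\end{proof}

In the next two lemmas, $\bm x$ is an arbitrary fixed configuration and $\bm X'$ is the random configuration one round later.

\subsection{Bounding the Smoothness}\label{sec:smooth}

\begin{lemma}\label{lem:phi}
For every $\lambda\in[0,1]$,
\[
\Ex{\Phi(\bm X')}\le\Bigl(1-\frac\lambda{128}\Bigr)\Phi(\bm x)+\frac{\lambda}{128}\cdot2n.
\]
\end{lemma}
\begin{proof}
\emph{Deletions.}
Let $y_i\coloneqq(x_i-1)^+$.
The map $z\mapsto(z-1)^+$ does not increase distances on $\R$.
Applying it to all loads and to the centre of $\bm x$ shows that $\Phi(\bm y)\le\Phi(\bm x)$.

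\emph{Arrivals.}
Let $c$ be the centre of $\bm y$, and put $u_i\coloneqq\alpha(y_i-c)$ and $s_i\coloneqq\sinh u_i$.
Then $\sum_i\cosh u_i=\Phi(\bm y)$ and $\sum_is_i=0$.
A ball can only join a bin that it has sampled, so $p_i\le2/n$ and $r_i\le2\lambda$.
By~\eqref{eq:mgf}, the inequality $e^z\le1+z+z^2$, and $r_i(1+\alpha)^2\le3$,
\[
\Ex{e^{\pm\alpha A_i}}
\le1\pm\alpha r_i+\alpha^2r_i+\alpha^2r_i^2(1+\alpha)^2
\le1\pm\alpha r_i+8\alpha^2\lambda.
\]
We bound $\Phi(\bm X')$ using the same point $c$.
As $\cosh(u_i+\alpha A_i)=\frac12(e^{u_i}e^{\alpha A_i}+e^{-u_i}e^{-\alpha A_i})$, this gives
\begin{equation}\label{eq:expand}
\Ex{\Phi(\bm X')}\le\sum_i\Ex{\cosh(u_i+\alpha A_i)}\le(1+8\alpha^2\lambda)\,\Phi(\bm y)+\alpha\sum_ir_is_i.
\end{equation}

\emph{The second choice.}
Since $\sinh$ is increasing, a ball that samples bins $i$ and $j$ joins a bin whose $s$-value is $\min(s_i,s_j)$, however ties are broken.
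For fixed $i$, the average of $\min(s_i,s_j)$ over $j$ is at most $s_i$.
It is also at most the average of the $s_j$, which is $0$.
Therefore
\begin{equation}\label{eq:gain}
\sum_ir_is_i
=\frac\lambda n\sum_{i,j}\min(s_i,s_j)
\le\lambda\sum_i\min(s_i,0)
=-\frac\lambda2\sum_i|s_i|
\le-\frac\lambda2\bigl(\Phi(\bm y)-n\bigr).
\end{equation}
The last two steps use $\sum_is_i=0$ and $\lvert\sinh u\rvert=\cosh u-e^{-|u|}\ge\cosh u-1$.

Now insert~\eqref{eq:gain} into~\eqref{eq:expand}.
Since $8\alpha^2=1/128$ and $\alpha/2=1/64$, we obtain
$\Ex{\Phi(\bm X')}\le(1-\lambda/128)\,\Phi(\bm y)+\lambda n/64$.
The lemma follows from $\Phi(\bm y)\le\Phi(\bm x)$.
\end{proof}

The empty configuration has $\Phi=n$.
So Lemma~\ref{lem:phi} and induction on $t$ give
\begin{equation}\label{eq:phi}
\Ex{\Phi(\bm X(t))}\le2n\qquad\text{for all }t.
\end{equation}
As $e^{\gap/64}\le\Phi$, Markov's inequality proves Lemma~\ref{lem:smooth}.

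\subsection{Bounding the Maximum Load}\label{sec:max}
If no bin is empty, the average load cannot rise and tends to fall.
If some bin is empty, the average load is at most the gap.
The next lemma records both facts in one inequality.

\begin{lemma}\label{lem:psi}
For every $\lambda\in[0,1]$,
\[
\Ex{\Psi(\bm X')}\le\Bigl(1-\frac{1-\lambda}{128}\Bigr)\Psi(\bm x)+2\Phi(\bm x).
\]
\end{lemma}
\begin{proof}
Let $K\le n$ be the number of new balls, so that $\Ex{K}=\lambda n$.
If $\bm x$ has no empty bin, then exactly $n$ balls are deleted.
Hence $\Psi(\bm X')=e^{-Z}\Psi(\bm x)$ with $Z\coloneqq(1-K/n)/64\in[0,1/64]$.
Here $e^{-Z}\le1-Z/2$ and $\Ex{Z}=(1-\lambda)/64$, so the first term on the right-hand side suffices.

If $\bm x$ has an empty bin, then $\varnothing(\bm X')\le\varnothing(\bm x)+1\le\gap(\bm x)+1$.
Observation~\ref{obs:centre} gives $\Psi(\bm X')\le e^{1/64}\Phi(\bm x)\le2\Phi(\bm x)$, so the second term suffices.
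\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two:max}]
By Lemma~\ref{lem:psi} and~\eqref{eq:phi},
\[
\Ex{\Psi(\bm X(t+1))}\le\Bigl(1-\frac{1-\lambda}{128}\Bigr)\Ex{\Psi(\bm X(t))}+4n.
\]
Since $\Psi(\bm X(0))=1$, induction gives $\Ex{\Psi(\bm X(t))}\le512n/(1-\lambda)$ for all $t$.
Every configuration satisfies $\max_ix_i\le\gap(\bm x)+\varnothing(\bm x)$, and hence $e^{\max_ix_i/64}\le\Phi(\bm x)\Psi(\bm x)$.
By the Cauchy--Schwarz inequality,
\[
\Ex{e^{\max_iX_i(t)/128}}\le\sqrt{\Ex{\Phi(\bm X(t))}\cdot\Ex{\Psi(\bm X(t))}}\le\frac{32n}{\sqrt{1-\lambda}}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Stability}\label{sec:stability}
\begin{proof}[Proof of Theorem~\ref{thm:two:stability}]
Take $a=1$ in Theorem~\ref{thm:two:max}.
The resulting bound on the maximum load does not depend on $t$, and it fails with probability at most $1/n\le1/2$.
So Observation~\ref{obs:tight} applies.
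\end{proof}

\end{document}
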